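# Oracle Error Exponents over Multi-Task Networks and the Price of Learning the Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies what the agents of a multi-task decision network lose by not knowing their clusters. Observations are independent and finite-valued, clusters are fixed, and states of nature vary over time. An agent that knows its cluster, of size $m$, reaches the error exponent $mC$ within $n$ steps of every change, where $C$ is the smallest Chernoff information between two states. Without this knowledge, a target exponent between $C$ and $mC$ must be missed at some instants, called outages. We determine how many are needed, for large $n$, in two settings.

In the first, clusters are connected, changes are separated by a large enough multiple of $n$, and the horizon is at most exponential in $n$. For a target strictly between $(g-1)C$ and $gC$, with $2\le g\le m$, the minimax number of intervals between changes that contain an outage, over networks of $S$ agents, is exactly $\lfloor\log_2\frac{S-g+1}{m-g+1}\rfloor$. A diffusion rule attains this number.

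In the second, the state sequences are arbitrary and the agent receives the observations of $S\ge 2m$ agents. For a target error probability $\varepsilon$ whose exponent is a constant factor away from both $C$ and $mC$, the minimax number of outages has order $\log(1/\varepsilon)\log(S/m)$ for all horizons from $n^2$ to $e^{cnm}$, for some $c>0$. As the horizon tends to infinity, this number grows as its square root, provided the state distributions are linearly independent.

**Index Terms.** Learning and adaptation, multi-task networks, distributed detection, error exponents, diffusion schemes, minimax bounds.

## I. Introduction

Cooperation eases the conflict between deciding accurately and adapting quickly. An agent that must react to a change within $n$ steps has only $n$ fresh observations. A group of $m$ agents that watch the same phenomenon has $nm$, and its error exponent is $m$ times larger.

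In a *multi-task* network, agents do not know which other agents watch the same phenomenon. Marano and Sayed [1] posed the decision problem for such networks. Agents are divided into fixed, unknown clusters. The state of each cluster changes unpredictably, and different clusters may be in the same state. The performance analysis in [1] assumes error-free clustering. The accompanying experiments show that agents near cluster borders can do worse than isolated agents, and this case is left for further study.

This paper asks whether the performance available with known clusters can be obtained without knowing them, and at what cost. We keep both the adaptation time and the error level of a system that knows the clusters, and count the instants at which that level is missed. Under the conditions stated below, the count is logarithmic in the network size and does not grow with the number of changes.

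### A. Related Work

For single-task networks, error exponents of adaptive diffusion are derived in [2], [3], and the loss due to decentralization is determined in [4]. For multi-task networks, clustering by pairwise tests on stand-alone estimates was developed in [5] and carried over to decisions in [1]. Consistency with fixed, agent-dependent hypotheses is studied in [6], and the steady state of adaptive social learning over communities in [7]. In personalized learning, [8] trusts other agents until the data prove them different, while [9] identifies the clusters in an initial phase under a separation condition. No such phase is available here, because two clusters may behave identically for an arbitrarily long time.

Our counting arguments descend from the halving method of online learning [10]. That theory covers noisy labels [11], [12] and perturbed inputs [13]. It bounds the total number of mistakes, which does not force the error probability at a given instant to be exponentially small.

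Several other ideas are borrowed. Clipped likelihood ratios are due to Huber [14]. Stabilizing a procedure by subsampling, added noise and voting comes from private and robust learning [15]–[17]. The randomized trigger of Sec. IV is an instance of the exponential mechanism [18]. The square-root bound uses the hiding argument of covert communication [19].

### B. Contribution and Organization

Section II introduces the model and the known-cluster benchmark. Section III treats connected clusters and well-separated changes. It presents an adapt-then-combine (ATC) diffusion rule and the exact minimax number of intervals with outages (Theorem 1).

Section IV removes all restrictions on how the states vary, for an agent that receives the other agents' observations. Theorem 2 is non-asymptotic, holds for exponentially long horizons, and covers both the informed and the partially informed agents of [1]. Section V shows, for informed agents, that the number of outages and the logarithm of the horizon in that theorem have the best possible order (Theorem 3 and Corollary 2). Section VI concludes. All lower bounds apply to arbitrary strategies, including centralized ones.

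### C. Notation

Random quantities are in boldface. Agents appear as subscripts and time in parentheses. Probability and expectation are $\mathbb P$ and $\mathbb E$. The Kullback–Leibler divergence between probability mass functions (PMFs) is $D(\cdot\|\cdot)$, and the *type* of a sample is its empirical PMF. Logarithms without a base are natural. The *window* of instant $i$ is $\{i-n+1,\dots,i\}$.

## II. Known Clusters: The Benchmark

### A. Problem Formulation

There are $S$ agents and $H\ge2$ states of nature. The states are described by known, distinct, strictly positive PMFs $p_1,\dots,p_H$ on an alphabet of $M$ letters. A *scenario* consists of a partition of the agents into clusters and, for each cluster, a deterministic sequence of states over the horizon $i=1,\dots,N$. The state of agent $\ell$ is $\theta_\ell(i)$. The observations $\boldsymbol x_\ell(i)\sim p_{\theta_\ell(i)}$ are independent across agents and time.

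Fix an agent $k$, and let $\mathcal K$ be its cluster and $m=|\mathcal K|$. A *strategy* is a causal, possibly randomized rule that produces decisions $\widehat{\boldsymbol h}_k(i)$. The designer specifies an adaptation time $n$ and an error level $\varepsilon=e^{-nE}$.

An instant $i\ge n$ is *settled* if $\theta_k$ is constant over its window. An *outage* is a settled instant at which

$$\mathbb P\big(\widehat{\boldsymbol h}_k(i)\ne\theta_k(i)\big)>\varepsilon. \tag{1}$$

For a given strategy and scenario, the set of outages is deterministic.

### B. The Oracle Exponent

For $h\neq h'$, the Chernoff information $C_{hh'}$ is defined by

$$e^{-C_{hh'}}=\min_{0\le\sigma\le1}\sum_x p_h(x)^{1-\sigma}p_{h'}(x)^\sigma. \tag{2}$$

The minimizer $\sigma_{hh'}$ is unique, lies in $(0,1)$, and satisfies $\sigma_{h'h}=1-\sigma_{hh'}$. Let $C=\min C_{hh'}$, and label the states so that $C=C_{12}$. Let $B=\max_{h,h',x}\log[p_h(x)/p_{h'}(x)]$.

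An *oracle* that knows $\mathcal K$ applies the maximum likelihood (ML) rule to the last $nm$ observations of the cluster. By the Chernoff bound, its error probability at settled instants is at most $(H-1)e^{-nmC}$. It therefore has no outages if $E<mC$ and $n$ is large. The following standard estimate gives the converse.

**Lemma 1.** *Let $P$ and $Q$ be product laws that differ in exactly $r$ factors, equal to $p_1$ under $P$ and to $p_2$ under $Q$. Then*

$$\sum\min\{P,Q\}\ge e^{-rC-B\sqrt r}. \tag{3}$$

*If the correct decisions under $P$ and $Q$ differ, the two error probabilities of any rule add up to at least the left-hand side.*

*Proof:* Let $\sigma=\sigma_{12}$ and $\boldsymbol\lambda=\log(P/Q)$. Let $\mathbb E'$ denote expectation under the product law $e^{rC}P^{1-\sigma}Q^\sigma$. Since $\sigma$ is a stationary point in (2), the $r$ terms of $\boldsymbol\lambda$ have mean zero under this law, so $\mathbb E'|\boldsymbol\lambda|\le B\sqrt r$. The sum in (3) is at least $e^{-rC}\,\mathbb E'e^{-|\boldsymbol\lambda|}$, and Jensen's inequality gives (3). The last claim holds because every decision is wrong under at least one of the two laws. ∎

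Taking $r=nm$ shows that, for $E>mC$ and large $n$, even the oracle can be forced into an outage every $n$ steps. For $E<C$, an isolated agent suffices. The range of interest is thus $C<E<mC$.

### C. Challenges of Unknown Clusters

Suppose that two groups of agents have always shared their state and now separate. Only the observations of agent $k$ reveal which group it follows. By Lemma 1, it needs about $\log(1/\varepsilon)/C$ of them to decide at level $\varepsilon$, and this exceeds $n$. Some outages are therefore unavoidable. However, each separation reveals something about the clusters, and a strategy with long memory can limit how often the situation recurs.

## III. Decisions with Slowly Varying States

### A. Problem Formulation

In this section, agents communicate over a known, connected, undirected graph, and each cluster is connected. A disconnected cluster can be treated as several clusters with identical state sequences.

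An *epoch* is a maximal interval during which no cluster changes state. Fix $\beta>0$ and an integer

$$K>8(\beta+SC)/\Delta^2,\qquad \Delta=\min_{h\ne h'}\|p_h-p_{h'}\|_\infty. \tag{4}$$

A scenario is *slow* if $N\le e^{\beta n}$ and every epoch, except possibly the last, lasts at least $(K+1)n$ steps. The agents do not know the change times.

### B. Algorithm Design

An integer $g$ specifies the desired cooperation gain. Let $\nu=n-\lceil n^{3/4}\rceil$. For a pair $h\ne h'$, write $\sigma=\sigma_{hh'}$, and let $\boldsymbol\lambda_\ell^{(hh')}(i)$ be the average of $\log(p_h/p_{h'})$ over the last $\nu$ observations of agent $\ell$. The agent forms the *vote*

$$\boldsymbol\psi_\ell^{(hh')}(i)=\Big[\sigma+\frac{\sigma(1-\sigma)}{C}\,\boldsymbol\lambda_\ell^{(hh')}(i)\Big]_0^1, \tag{5}$$

where $[\cdot]_0^1$ denotes clipping to $[0,1]$. Clipping limits the influence of agents from other clusters. The slope and offset in (5) are chosen so that it costs nothing in the exponent.

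Links are cut permanently, on the evidence of $Kn$ observations. Each cut is announced over the original graph and reaches all agents within $S$ steps. Let $\boldsymbol s_\ell(i)$ be the size of the connected component of agent $\ell$ according to the announcements it has received. The input of the diffusion is zero for $i<\nu$, and otherwise

$$\boldsymbol d_\ell^{(hh')}(i)=\boldsymbol\psi_\ell^{(hh')}(i)-\frac12-\Big(\sigma-\frac12\Big)\frac{g}{\boldsymbol s_\ell(i)}. \tag{6}$$

> **Algorithm DV: Diffusion of Votes** (agent $\ell$)
>
> Set $\mu=n^{-1/2}$ and $\boldsymbol w_\ell^{(hh')}(0)=0$. For $i=1,2,\dots$:
>
> 1. If $i\ge Kn$, compare the type of the last $Kn$ observations with that of each neighbor. Cut the link if they differ by more than $\Delta/2$ in the maximum norm.
> 2. Set $\boldsymbol a_{\ell\ell'}(i)=1/S$ on surviving links and zero for other $\ell'\ne\ell$. Assign the remaining weight to $\boldsymbol a_{\ell\ell}(i)$.
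> 3. For every pair $h\neq h'$, compute
> $$\boldsymbol v_\ell^{(hh')}(i)=(1-\mu)\boldsymbol w_\ell^{(hh')}(i-1)+\mu\,\boldsymbol d_\ell^{(hh')}(i),\qquad \boldsymbol w_\ell^{(hh')}(i)=\sum_{\ell'}\boldsymbol a_{\ell\ell'}(i)\,\boldsymbol v_{\ell'}^{(hh')}(i).$$
> 4. Decide for a state $h$ with $\boldsymbol w_\ell^{(hh')}(i)>0$ for all $h'\ne h$. If there is none, decide arbitrarily.

Exchanging $h$ and $h'$ changes the sign of (6), so at most one state qualifies in step 4. Apart from the announcements, each link carries $O(H^2+M)$ numbers per step.

### C. Performance Characterization

**Theorem 1.** *Fix the graph, integers $2\le g\le m\le S$, and an exponent $E$ with $(g-1)C<E<gC$. Define*

$$L=\left\lfloor\log_2\frac{S-g+1}{m-g+1}\right\rfloor. \tag{7}$$

*For all sufficiently large $n$, the following statements hold over slow scenarios with connected clusters and $|\mathcal K|=m$.*

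*(a) Under Algorithm DV, agent $k$ has outages in at most $L$ epochs, and only in the first $(K+1)n$ instants of each.*

*(b) If agent $k$ is adjacent to all other agents and $N\ge L(K+1)n$, then every strategy has outages in at least $L$ epochs of some scenario. This holds even if the strategy sees all observations and knows $m$ and the change times.*

*Proof:* See Appendix A. ∎

Thus $L$ is the exact minimax value over networks of $S$ agents. Part (a) holds for every position of the agent, including cluster borders, and the algorithm does not use $m$. As an example, take $S=1000$ and $m=100$. An exponent just above that of an isolated agent costs three epochs. One just below half the oracle exponent costs four, and one just below the oracle exponent costs nine. The horizon may contain exponentially many epochs.

The outages are also negligible on average. If $\beta>E$ and $N=\lfloor e^{\beta n}\rfloor$, the expected number of wrong decisions at settled instants is at most $N\varepsilon+L(K+1)n$, which is below $2N\varepsilon$ for large $n$.

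A simpler version needs no announcements and serves all cluster sizes at once.

**Corollary 1.** *Replace $g/\boldsymbol s_\ell(i)$ in (6) by a constant $\alpha\in(0,1)$. Consider any agent, with cluster size $m\ge1$, and any $E<\alpha mC$. For sufficiently large $n$, in every slow scenario with connected clusters, the agent has outages in at most $\log(S/m)/\log\frac{2}{1+\alpha}$ epochs.*

*Proof:* See Appendix A. ∎

## IV. Decisions with Arbitrarily Varying States

### A. Problem Formulation

We now let each cluster follow an arbitrary, unknown sequence of PMFs, which need not belong to a finite list. Let $p_{\ell,i}$ be the PMF of $\boldsymbol x_\ell(i)$, and $\bar p_{\ell,i}$ its average over the window of $i$.

Agent $k$ receives the observations of all $S$ agents. One may take these agents to be its neighborhood, in which case $m$ is the number of its effective neighbors in the sense of [1].

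A decision problem is specified by a map $\Psi$ from types to a finite set of labels. The oracle applies $\Psi$ to the type of the observations of $\mathcal K$ in the window.

### B. Algorithm Design

*1) Challenges:* The clusters must be learned with failure probability $\varepsilon$, which is far below what a comparison of two windows can offer. Disagreements may be brief or faint, so the long comparisons of Algorithm DV need not detect them. Moreover, over a long horizon, members of $\mathcal K$ will often appear to disagree by chance.

*2) Addressing the challenges:* We run many copies of an elimination rule that is only moderately reliable. Each copy looks at the data rarely and through added noise, so that no moderate change in the data can mislead most copies. A randomized trigger keeps chance disagreements from causing eliminations.

The design parameters are a tolerance $\delta\in(0,1]$, a level $\varepsilon_0\in(0,1)$, and an integer $b\ge1$. Set

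$$a=\frac{\delta}{24},\quad \kappa=\frac{na^2}{5},\quad \frac1\rho=\max\Big\{2n,\ \frac{256\pi^2}{a^2}\log\frac2{\varepsilon_0}\Big\},\quad R=\Big\lceil32\log\frac2{\varepsilon_0}\Big\rceil. \tag{8}$$

Let $\boldsymbol y_\ell(i)\in\mathbb R^M$ be the indicator vector of the letter $\boldsymbol x_\ell(i)$ plus an independent standard Gaussian vector. Let $\boldsymbol z_\ell(i)$ be the average of $\boldsymbol y_\ell$ over the window of $i$. These quantities are common to all copies. All other randomization is independent across copies.

> **Algorithm RE: Randomized Elimination** (agent $k$)
>
> Run $R$ copies. Each keeps a set $\boldsymbol{\mathcal V}(i)$, which contains all agents for $i<n$ and changes only in step 4. For $i\ge n$, each copy proceeds as follows.
>
> 1. Toss a coin with probability $\rho$ of heads. The instant is *tested* if it shows heads and none of the previous $n-1$ instants did. If it is not tested, go to step 5.
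> 2. Form *reports* $\tilde{\boldsymbol z}_\ell$ by adding to each entry of $\boldsymbol z_\ell(i)$ independent noise with density $f(\xi)=a^{-1}\cos^2\frac{\pi\xi}{2a}$ on $[-a,a]$.
> 3. Let $\boldsymbol Y$ be the least number of agents whose omission from the current set leaves reports at pairwise distance at most $8a$ in the maximum norm.
> 4. With probability $\min\{1,e^{\kappa(\boldsymbol Y-b)}\}$, *fire*: remove every agent $\ell$ with $\|\tilde{\boldsymbol z}_\ell-\tilde{\boldsymbol z}_k\|_\infty>4a$.
> 5. Apply $\Psi$ to the type of the observations made in the window of $i$ by the agents in $\boldsymbol{\mathcal V}(i-n)$.
>
> The decision $\widehat{\boldsymbol h}_k(i)$ is a most frequent label among the copies.

Step 5 uses the original observations, so the added noise does not reduce the error exponent.

### C. Performance Characterization

**Theorem 2.** *Assume $e^\kappa\ge64MS^2$ and $N\le e^{\kappa b}$. Fix any scenario and any integer $g\in\{1,\dots,m\}$ with $b\le1+\delta(m-g)/2$. There is a deterministic set $\mathcal X$ of instants, with*

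$$|\mathcal X|\le\frac{512}{\rho\delta}\log\frac{S-g+1}{m-g+1}, \tag{9}$$

*such that the following holds at every $i\in\{n,\dots,N\}\setminus\mathcal X$. Let $p=\bar p_{k,i}$. Suppose that a label $h$ and a number $I$ satisfy $I\min_xp(x)\ge\delta$, and $D(q\|p)\ge I$ whenever $\Psi(q)\ne h$. Then, under Algorithm RE,*

$$\mathbb P\big(\widehat{\boldsymbol h}_k(i)\ne h\big)\le4(nS+1)^Me^{-ngI}+\varepsilon_0. \tag{10}$$

*Proof:* See Appendix B. ∎

With $b=1$, the algorithm needs no information about $m$, and one may take $g=m$. The first term of (10) then has the oracle exponent $mI$. A larger $b$ requires a lower bound on $m$ and gives up part of the exponent in exchange for a longer horizon.

*Informed agents.* Take the ML rule $\Psi(q)=\arg\min_hD(q\|p_h)$. If $\Psi(q)=h'\ne h$, then, with $\sigma=\sigma_{hh'}$,

$$D(q\|p_h)\ge(1-\sigma)D(q\|p_h)+\sigma D(q\|p_{h'})\ge C,$$

where the last step follows from (2) and Jensen's inequality. At settled instants, (10) therefore holds with

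$$I=C,\qquad \delta=\min\{1,\ C\min_{h,x}p_h(x)\}. \tag{11}$$

*Partially informed agents.* Take the Hoeffding test [20], which declares a deviation from a normal PMF $p_0$ when $D(q\|p_0)\ge\gamma$. If the cluster is normal, one may take $I=\gamma$. If it follows an unknown PMF $p$, one may take $I=\inf\{D(q\|p):D(q\|p_0)<\gamma\}$. Choose $b=1$ and $\varepsilon_0\le e^{-nmI}$. In each case where the margin condition on $\delta$ holds, the exponent of the known-cluster test is attained outside $\mathcal X$.

## V. The Minimax Number of Outages

We return to the $H$ known states of Sec. II, with arbitrary state sequences. Let $T$ be the minimum over strategies of the maximum number of outages over scenarios with $|\mathcal K|=m$. Strategies receive all observations and may depend on $m$ and $N$.

**Theorem 3.** *Let $m\ge2$.*

*(a) Let $J=\lfloor\log_2\frac{S-1}{m-1}\rfloor$. If an integer $r\ge n$ satisfies $e^{-rC-B\sqrt r}>2\varepsilon$ and $N\ge Jr$, then*

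$$T\ge J(r-n+1)/2. \tag{12}$$

*(b) Let $2\le g\le m$, $S\ge2m-g+1$, and $r=n(g-1)$. If $e^{-rC-B\sqrt r}>4\varepsilon$, then*

$$T\ge\frac1{128}\sqrt{\lfloor N/n\rfloor}\;e^{-Bn(m-g+1)/2}. \tag{13}$$

*(c) If $p_1,\dots,p_H$ are linearly independent and $\varepsilon\ge2(H-1)e^{-nmC}$, then*

$$T\le c_0\,nS\sqrt{N\log(4S/\varepsilon)}, \tag{14}$$

*where $c_0$ depends only on the PMFs.*

*Proof:* See Appendix C. ∎

**Corollary 2.** *Fix $\eta\in(0,1)$, $S\ge2m$, and $E$ with $(1+\eta)C\le E\le(1-\eta)mC$. There are positive constants $c_1,c_2,c_3$, depending only on the PMFs and $\eta$, such that for all sufficiently large $n$:*

*(i) If $n^2\le N\le e^{c_3nm}$, then*

$$c_1\log\frac1\varepsilon\,\log\frac Sm\ \le\ T\ \le\ c_2\log\frac1\varepsilon\,\log\frac Sm. \tag{15}$$

*(ii) If $N\ge e^{3Bnm}$, then $T\ge N^{1/4}$.*

*(iii) If the PMFs are linearly independent, as they always are for $H=2$, then $T=\Theta(\sqrt N)$ as $N\to\infty$ with the other parameters fixed.*

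*Proof:* For the upper bound in (i), apply Theorem 2 with (11), $\varepsilon_0=\varepsilon/2$, $g=\lfloor E/C\rfloor+1$, and $b=1+\lfloor\delta(m-g)/2\rfloor$. Then $g\le m$ and $gC>E$, so (10) is at most $\varepsilon$ for large $n$. Also $m-g+1\ge\eta m$ and $b\ge\delta(m-g+1)/4$. Hence $\kappa b\ge c_3nm$ with $c_3=\eta\delta^3/11520$. In (9), $1/\rho=O(\log(1/\varepsilon))$ because $E\ge C$, and the logarithm is at most $\log\frac{S}{\eta m}=O(\log\frac Sm)$.

For the lower bound, apply (12) with $r=\lfloor(1-\eta/4)nE/C\rfloor$. Then $r-n+1\ge\eta nE/(4C)$ and $J\ge\frac12\log_2(S/m)$. Part (ii) follows from (13) with $g=2$, and part (iii) from (13) and (14). ∎

The product in (15) reflects the lower-bound construction. The set of plausible partners can be halved $\log_2(S/m)$ times, and each halving must be certified at level $\varepsilon$ by the agent's own observations. The square-root regime has a different cause: over very long horizons, sufficiently rare disagreements cannot be told from noise. Even then, under the assumptions of Theorem 3(c), the fraction of outages tends to zero.

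## VI. Conclusion

In the settings studied here, agents that do not know their clusters can keep the adaptation time of a known-cluster system and approach its error exponent, at the cost of a limited number of outages. For slowly varying states and connected clusters, the minimax number of affected epochs is (7). For arbitrary state sequences, under the conditions of Corollary 2, the minimax number of outages obeys (15) up to horizons exponential in $nm$.

Several limitations remain. The results give no guarantee during an outage and no way for the agent to recognize one. Algorithm RE uses the raw observations of the other agents, and its constants are too large for direct practical use. The sharp constant in (15) and the exact horizon at which it ceases to hold are open, as is the question of whether (15) can be attained with messages of constant size.

## Appendix A: Proofs of Theorem 1 and Corollary 1

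### Part (a)

*Step 1: Link tests.* Consider the event that, for all links, letters and instants, the difference of the two types in step 1 deviates from its mean by less than $\Delta/2$. By Hoeffding's inequality and (4), it fails with probability at most

$$NS^2Me^{-Kn\Delta^2/8}\le S^2Me^{-nSC}. \tag{16}$$

Let $\mathcal U_0$ contain all agents. Let $\mathcal U_j$ be the component of $k$ in the subgraph of agents whose states equal that of $k$ throughout epochs $1,\dots,j$. These deterministic sets decrease and contain $\mathcal K$. Let $\boldsymbol{\mathcal V}(t)$ be the component of $k$ in the surviving graph at time $t$.

On the event above, a link is not cut while its endpoints have identical histories. If the endpoints differ in some epoch, it is cut by the $Kn$-th instant of that epoch. Consequently,

$$\boldsymbol{\mathcal V}(t)\supseteq\mathcal U_j\ \text{ until epoch $j$ ends},\qquad \boldsymbol{\mathcal V}(t)\subseteq\mathcal U_j\ \text{ from its $Kn$-th instant on}. \tag{17}$$

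*Step 2: Diffusion tracks component averages.* Fix $h\ne h'$ and omit the superscript. With $\boldsymbol A(t)=[\boldsymbol a_{\ell\ell'}(t)]$,

$$\boldsymbol w(i)=\sum_{t\le i}\mu(1-\mu)^{i-t}\boldsymbol A(i)\cdots\boldsymbol A(t)\,\boldsymbol d(t).$$

Let $\boldsymbol\Pi(t)$ average a vector over each component at time $t$. The matrix $\boldsymbol A(t)$ is symmetric and stochastic, with positive diagonal. Hence $\|\boldsymbol A(t)-\boldsymbol\Pi(t)\|_2\le\zeta$ for some $\zeta<1$ that depends only on $S$. Components can only split, so $\boldsymbol A(t')\boldsymbol\Pi(t)=\boldsymbol\Pi(t)$ for $t'\ge t$.

If the graph is constant on $\{t,\dots,t+r-1\}$ and $t+r-1\le i$, it follows that $\|\boldsymbol A(i)\cdots\boldsymbol A(t)-\boldsymbol\Pi(t)\|_2\le\zeta^r$. There are at most $S^2$ intervals of constancy, so these norms sum over $t$ to at most $S^2/(1-\zeta)$. The inputs are bounded, and the sizes $\boldsymbol s_\ell(t)$ are out of date at no more than $S^3$ instants. Therefore

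$$\boldsymbol w_k(i)=\sum_{t\le i}\mu(1-\mu)^{i-t}\frac{\boldsymbol G(t)}{|\boldsymbol{\mathcal V}(t)|}+O(\mu), \tag{18}$$

where the implied constant depends only on $S$. Here $\boldsymbol G(t)=0$ for $t<\nu$, and otherwise

$$\boldsymbol G(t)=\sum_{\ell\in\boldsymbol{\mathcal V}(t)}\Big(\boldsymbol\psi_\ell(t)-\frac12\Big)-\Big(\sigma-\frac12\Big)g.$$

*Step 3: A majority with margin $g$ gives exponent $gC$.* Let $i$ be a settled instant of epoch $j$, with $\theta_k(i)=h$. Call $t$ *recent* if $i-(n-\nu)\le t\le i$. Suppose that, on the event of Step 1, all recent $t$ satisfy

$$\mathcal U_j\subseteq\boldsymbol{\mathcal V}(t),\qquad 2|\mathcal U_j|\ge|\boldsymbol{\mathcal V}(t)|+g. \tag{19}$$

Set $\boldsymbol Z_\ell(t)=C(1-\boldsymbol\psi_\ell(t))/(1-\sigma)$. Dropping the nonnegative votes outside $\mathcal U_j$ gives

$$\boldsymbol G(t)\ge(1-\sigma)\Big(g-\frac1C\sum_{\ell\in\mathcal U_j}\boldsymbol Z_\ell(t)\Big). \tag{20}$$

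By (5), $\boldsymbol Z_\ell(t)\le\max\{0,\,C-\sigma\boldsymbol\lambda_\ell(t)\}$. For $\ell\in\mathcal U_j$ and recent $t$, all observations that enter $\boldsymbol\lambda_\ell(t)$ have PMF $p_h$. Thus

$$\mathbb Ee^{\nu\boldsymbol Z_\ell(t)}\le1+e^{\nu(C-C_{hh'})}\le2.$$

Choose $g'\in(E/C,g)$. By independence and Markov's inequality, the sum in (20) reaches $g'C$ for some $h'$ and some recent $t$ with probability at most

$$Hn2^Se^{-\nu g'C}. \tag{21}$$

Otherwise $\boldsymbol G(t)/|\boldsymbol{\mathcal V}(t)|\ge(1-\sigma)(g-g')/S$ at every recent $t$. The earlier instants have total weight at most $e^{-n^{1/4}}$ in (18). For large $n$, then, $\boldsymbol w_k^{(hh')}(i)>0$ for all $h'$ and the decision is correct. The sum of (16) and (21) is below $e^{-nE}$ for large $n$, uniformly in the scenario. So $i$ is not an outage.

*Step 4: Counting.* By (17), condition (19) holds after the first $(K+1)n$ instants of any epoch, because $|\mathcal U_j|\ge m\ge g$. It holds throughout epoch $j$ if $2|\mathcal U_j|\ge|\mathcal U_{j-1}|+g$, since recent instants lie in epoch $j$ or among the last $n$ instants of epoch $j-1$.

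Put $u_j=|\mathcal U_j|-g+1$. An epoch with an outage must therefore satisfy $2u_j\le u_{j-1}$. The sequence $u_j$ is nonincreasing, starts at $S-g+1$, and never falls below $m-g+1$. There are at most $L$ such epochs. ∎

### Part (b)

Fix a strategy. We construct $L$ epochs of length $(K+1)n$, keeping track of the set $\mathcal U$ of agents whose history equals that of $k$. Agents that leave $\mathcal U$ keep their last state.

Let $s=|\mathcal U|$, $u=s-g+1$, and $s'=\lceil(s+g)/2\rceil-1$. Then $s'-g+1=\lfloor u/2\rfloor$ and $s'<s$. Assume $s'\ge m$, and consider two choices for the next epoch.

1. Put $s'$ agents of $\mathcal U$, including $k$, in state 1, and the rest of $\mathcal U$ in state 2.
2. Start from the first choice and move $g-1$ of those $s'$ agents, including $k$, to state 2.

In both choices $\mathcal U$ splits, and at least $s'$ of its members have the state of $k$. For the second choice, this follows from $s-s'+g-1\ge s'$.

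At the $n$-th instant of the epoch, the two laws differ in $n(g-1)$ factors. Since $E>(g-1)C$, Lemma 1 shows that the two error probabilities sum to more than $2\varepsilon$ for large $n$. Select a choice that produces an outage.

After $j$ epochs, $u\ge\lfloor(S-g+1)/2^j\rfloor$. The assumption $s'\ge m$ thus holds at each of the first $L$ steps. Extend the last epoch to time $N$. Take as $\mathcal K$ any $m$ agents of the final set $\mathcal U$ that include $k$, and make all other agents singletons. These clusters are connected. The error probabilities depend only on the state sequences, so the $L$ outages persist. ∎

### Corollary 1

Repeat part (a) with $\alpha|\boldsymbol{\mathcal V}(t)|$ in place of $g$ in $\boldsymbol G(t)$, (19) and (20). This quantity is at least $\alpha m$ on the event of Step 1, so one can take $g'\in(E/C,\alpha m)$. An epoch with an outage now satisfies $2|\mathcal U_j|<(1+\alpha)|\mathcal U_{j-1}|$. Since $m\le|\mathcal U_j|\le S$, the claim follows. ∎

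## Appendix B: Proof of Theorem 2

Write $\Delta_\ell(i)=\|\bar p_{\ell,i}-\bar p_{k,i}\|_\infty$. This quantity lies in $[0,1]$ and vanishes on $\mathcal K$. Call a set $\mathcal V$ *good at $i$* if

$$\mathcal K\subseteq\mathcal V\quad\text{and}\quad\sum_{\ell\in\mathcal V}\Delta_\ell(i)\le\delta(|\mathcal V|-g). \tag{22}$$

Call agent $\ell$ *atypical at $i$* if $\|\boldsymbol z_\ell(i)-\bar p_{\ell,i}\|_\infty>a$. Each centered entry of $\boldsymbol y_\ell(t)$ is sub-Gaussian with variance proxy $5/4$, so this event has probability at most $2Me^{-2\kappa}$. The report of a typical agent is within $2a$ of $\bar p_{\ell,i}$. Steps 1 and 2 concern a single copy.

*Step 1: The cluster survives.* Condition on the coin tosses. Tested instants have disjoint windows. At a tested instant, the reports are therefore independent of one another and of the current set.

Changing one report changes $\boldsymbol Y$ by at most one, and the firing probability by a factor of at most $e^\kappa$. Conditioning on the set and on all other reports gives

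$$\mathbb P(\text{fire at }i,\ \ell\text{ atypical at }i)\le2Me^{-\kappa}\,\mathbb P(\text{fire at }i). \tag{23}$$

If $\boldsymbol Y\ge1$, two reports are more than $8a$ apart, so one of them is more than $4a$ from that of $k$. A firing then removes an agent, and this can happen at most $S-1$ times. The expected number of firings with $\boldsymbol Y=0$ is at most $Ne^{-\kappa b}\le1$. The expected total number of firings is thus at most $S$.

A member of $\mathcal K$ can be removed only at a firing where it or $k$ is atypical. Summing (23) over $i$ and $\ell\in\mathcal K$ yields

$$\mathbb P\big(\mathcal K\not\subseteq\boldsymbol{\mathcal V}(N)\big)\le2MS^2e^{-\kappa}\le\frac1{32}. \tag{24}$$

*Step 2: The exceptional set.* Let $\mathcal B_i$ be the event that $\boldsymbol{\mathcal V}(i-n)$ contains $\mathcal K$ but is not good at $i$. Fix such a realization $\mathcal V$, and let $\mathcal F=\{\ell\in\mathcal V:\Delta_\ell(i)>\delta/2\}$. Then

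$$\delta(|\mathcal V|-g)<|\mathcal F|+\frac\delta2(|\mathcal V|-m),$$

so $|\mathcal F|>\delta(|\mathcal V|-g)/2$. Since $|\mathcal F|$ is a positive integer,

$$|\mathcal F|\ge b,\qquad|\mathcal F|\ge\frac\delta4(|\mathcal V|-g+1). \tag{25}$$

Consider the event that $i$ is tested and no agent is atypical at $i$. It is independent of $\boldsymbol{\mathcal V}(i-n)$ and has probability at least

$$\rho(1-\rho)^{n-1}(1-2MSe^{-2\kappa})\ge\rho/4.$$

On this event $\boldsymbol{\mathcal V}(i-1)=\mathcal V$, and every report from $\mathcal F$ is more than $\delta/2-4a=8a$ from every report from $\mathcal K$. Hence $\boldsymbol Y\ge\min\{m,|\mathcal F|\}\ge b$. The copy fires and removes all of $\mathcal F$.

The potential $\log(|\boldsymbol{\mathcal V}(i)\setminus\mathcal K|+m-g+1)$ never increases, and its total decrease is at most $\Lambda=\log\frac{S-g+1}{m-g+1}$. By (25), removing $\mathcal F$ lowers it by at least $\delta/4$. Taking expectations,

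$$\sum_i\mathbb P(\mathcal B_i)\le\frac{16\Lambda}{\rho\delta}.$$

The set $\mathcal X=\{i:\mathbb P(\mathcal B_i)>1/32\}$ therefore satisfies (9). For $i\notin\mathcal X$, (24) shows that $\boldsymbol{\mathcal V}(i-n)$ fails to be good at $i$ with probability at most $1/16$.

*Step 3: Most copies are good.* Fix $i\notin\mathcal X$. Let $\boldsymbol y$ collect all the vectors $\boldsymbol y_\ell(t)$. Let $\Phi(y)$ be the probability that a copy run on input $y$ has a set $\boldsymbol{\mathcal V}(i-n)$ that is not good at $i$. Step 2 gives $\mathbb E\Phi(\boldsymbol y)\le1/16$. We show that $\Phi$ is Lipschitz, with a constant that does not depend on $N$ or $S$.

Let $d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This squared Hellinger distance is subadditive over products, and $d_{\rm H}$ bounds the total variation distance. Since $\int[(\sqrt f)']^2=(\pi/2a)^2$, two translates of $f$ that are $\xi$ apart satisfy $d_{\rm H}^2\le(\pi/2a)^2\xi^2$.

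Imagine that reports are generated for all agents at every instant showing heads. Given $y$, the pairs (coin, reports) are independent over time. The sets of the copy are functions of these pairs and of auxiliary variables whose law does not depend on $y$. Therefore

$$|\Phi(y)-\Phi(y')|^2\le\rho\Big(\frac\pi{2a}\Big)^2\sum_{\ell,t}\|z_\ell(t)-z'_\ell(t)\|_2^2\le\rho\Big(\frac\pi{2a}\Big)^2\|y-y'\|_2^2. \tag{26}$$

The last step holds because a moving average is a contraction in the Euclidean norm.

We use the following concentration inequality [21, Ch. 5]. If $\boldsymbol y$ has a smooth density $e^{-U}$, all eigenvalues of $\nabla^2U$ are at least $c>0$, and $\Phi$ is $\lambda$-Lipschitz, then

$$\mathbb P\big(\Phi(\boldsymbol y)\ge\mathbb E\Phi(\boldsymbol y)+\xi\big)\le e^{-c\xi^2/(2\lambda^2)},\qquad\xi>0.$$

The density of $\boldsymbol y_\ell(t)$ is proportional to $e^{-\|y\|_2^2/2}\sum_xp_{\ell,t}(x)e^{y_x}$. The Hessian of its negative logarithm is the identity minus the covariance matrix of a random indicator vector. The projection of such a vector on a unit direction has range at most $\sqrt2$, hence variance at most $1/2$. By independence, $c=1/2$ is valid for the joint density.

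With $\xi=1/16$, (8) and (26) give

$$\mathbb P\big(\Phi(\boldsymbol y)>1/8\big)\le e^{-a^2/(256\pi^2\rho)}\le\varepsilon_0/2.$$

Given $\boldsymbol y$, the copies are independent. If $\Phi(\boldsymbol y)\le1/8$, Hoeffding's inequality bounds the probability that more than $R/4$ of them are not good by $e^{-R/32}\le\varepsilon_0/2$. So, with probability at least $1-\varepsilon_0$, at least $3R/4$ copies are good.

*Step 4: The decision.* The sets $\boldsymbol{\mathcal V}(i-n)$ of all copies are independent of the observations in the window of $i$. Condition on these sets, and consider a good one, $\mathcal V$. Let $q$ be a type with $\Psi(q)\ne h$.

If the pooled type equals $q$, the product of $q(\boldsymbol x_\ell(t))/p(\boldsymbol x_\ell(t))$ over the pooled observations equals $e^{n|\mathcal V|D(q\|p)}$. By $1+\xi\le e^\xi$ and (22), the expectation of this product is

$$\prod_{\ell,t}\Big(1+\sum_x\big(p_{\ell,t}(x)-p(x)\big)\frac{q(x)}{p(x)}\Big)\le\exp\Big(\frac{n\sum_{\ell\in\mathcal V}\Delta_\ell(i)}{\min_xp(x)}\Big)\le e^{nI(|\mathcal V|-g)}.$$

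Markov's inequality bounds the probability of type $q$ by $e^{-ngI}$. There are at most $(nS+1)^M$ types, so a good copy errs with probability at most $(nS+1)^Me^{-ngI}$.

A wrong final decision requires at least $R/2$ copies to err. If at least $3R/4$ copies are good, then at least $R/4$ good copies must err. Markov's inequality for their number, together with Step 3, gives (10). ∎

## Appendix C: Proof of Theorem 3

### Part (a)

Fix a strategy, and start with a set $\mathcal U$ of $2^J(m-1)$ agents other than $k$. We construct $J$ stages of $r$ steps. In each stage, split $\mathcal U$ into equal halves, held in states 1 and 2. All other agents except $k$ keep fixed states.

There are two continuations, according to which half agent $k$ follows. Their laws differ in at most $r$ observations, all made by $k$. The instants $n,\dots,r$ of the stage are settled in both. By Lemma 1, each of these instants is an outage in at least one continuation.

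Choose a continuation with at least $(r-n+1)/2$ outages, and replace $\mathcal U$ by the half that $k$ followed. After $J$ stages, take $\mathcal K=\mathcal U\cup\{k\}$ and make all other agents singletons. This proves (12). ∎

### Part (b)

Put $m'=m-g+1$ and $N'=\lfloor N/n\rfloor$. We may assume $N'\ge1$. Choose a *core* of $g-1$ agents that contains $k$, and two disjoint sets $\mathcal W_1,\mathcal W_2$ of $m'$ further agents each. Any remaining agents stay in state 1 and play no role.

We define two random scenarios, indexed by $j=1,2$. In scenario $j$, the cluster $\mathcal K$ is the core together with $\mathcal W_j$, and the other agents are singletons. Time is divided into $N'$ independent blocks of length $n$, with states constant in each block. Set $\alpha=e^{-Bnm'/2}/(8\sqrt{N'})$.

* With probability $1-\alpha$, the core, $\mathcal W_1$ and $\mathcal W_2$ share one state, uniform on $\{1,2\}$. Let $P_0$ be the resulting law of the block's observations.
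* With probability $\alpha$, the block is a *split*: $\mathcal W_1$ is in state 1, $\mathcal W_2$ in state 2, and the core in state $j$. Let $Q_j$ be its law.

A split differs from a block entirely in state $j$ in $nm'$ observations, so $Q_j\le2e^{Bnm'}P_0$. Bounding the divergence by the chi-square distance gives

$$D\big((1-\alpha)P_0+\alpha Q_j\,\big\|\,P_0\big)\le2\alpha^2e^{Bnm'}.$$

By Pinsker's inequality, the law of the first $t-1$ blocks is within total variation $1/8$ of $P_0^{\otimes(t-1)}$, in both scenarios and for all $t\le N'$.

Let $f_j(t)$ be the probability, over the states of the first $t-1$ blocks of scenario $j$, that a split in block $t$ makes the settled instant $tn$ an outage. We claim that $f_1(t)+f_2(t)>1/8$.

Suppose not. Let $P'_j$ be the law of the past observations, conditioned on the past states being such that this outage does not occur. The conditioning moves each law by at most $1/8$. So $P'_1$ and $P'_2$ are within total variation $1/2$, that is, $\sum\min\{P'_1,P'_2\}\ge1/2$. The laws $Q_1$ and $Q_2$ differ only in the $r=n(g-1)$ observations of the core. By Lemma 1,

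$$\sum\min\{P'_1\otimes Q_1,\ P'_2\otimes Q_2\}\ge\tfrac12e^{-rC-B\sqrt r}>2\varepsilon.$$

But the correct decision under $P'_j\otimes Q_j$ is $j$, and by construction the error probability under each law is at most $\varepsilon$. This contradiction proves the claim.

The expected numbers of outages in the two random scenarios thus sum to at least $\alpha N'/8$. Some realization has at least $\alpha N'/16$ outages, which is (13). ∎

### Part (c)

By linear independence, there are functions $\phi_h$ such that $\sum_xp_{h'}(x)\phi_h(x)$ equals one for $h'=h$ and zero otherwise. For $\ell\ne k$, the variable

$$1-\sum_h\phi_h(\boldsymbol x_k(t))\,\phi_h(\boldsymbol x_\ell(t))$$

has mean one if $\theta_k(t)\neq\theta_\ell(t)$ and mean zero otherwise. Its absolute value is bounded by a constant $c\ge1$ that depends only on the PMFs.

Let $\widehat{\boldsymbol D}_\ell(i)$ be its sum over $t\le i$. The mean $D_\ell(i)$ of this sum is the number of disagreements between $k$ and $\ell$ up to time $i$. Put $\tau=c\sqrt{2N\log(4S/\varepsilon)}$.

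At time $i$, apply the ML rule to the window observations of $k$ and of all agents with $\widehat{\boldsymbol D}_\ell(i-n)\le\tau$. This selection is independent of the window. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$ it includes $\mathcal K$ and only agents with $D_\ell(i-n)\le2\tau$.

Suppose that $i$ is settled and that no agent with $D_\ell(i-n)\le2\tau$ disagrees with $k$ in the window. The error probability is then at most $\varepsilon/2+(H-1)e^{-nmC}\le\varepsilon$. Hence the window of every outage contains one of the first $\lfloor2\tau\rfloor+1$ disagreements of some agent. There are at most $nS(2\tau+1)$ such instants, which proves (14). ∎
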